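# Stale Gradients Can Make a Log-Concave Posterior Metastable: A Sharp Threshold for the Estimation Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

The case for asynchronous stochastic gradient MCMC rests on the claim that stale gradients affect the bias of a sample average but not its variance. We ask where this stops being true. For Langevin dynamics with step size $h$, staleness at most $\tau$ and an $M$-smooth strongly convex potential, the answer is $(\tau+\frac12)hM=1$. Below this threshold the variance obeys an explicit, dimension-free $O(1/L)$ bound for every staleness schedule. Above it, the sampler can break the symmetry of a unimodal posterior on $\mathbb R^d$. Started at the mode, it picks one of two sides at random, moves at least order $\sqrt d$ posterior standard deviations away, and stays there for $e^{cd}$ iterations. This is not divergence: the second moments remain bounded, and stale gradient descent on the same potential converges from every starting point. One additional worker can trigger the transition.

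## 1 Introduction

Stochastic gradient Langevin dynamics (SGLD) [2] is easy to distribute. A server holds the parameter, workers compute gradients, and the server applies each gradient when it arrives. By then the parameter has moved, so the gradient is *stale*.

Chen, Ding, Li, Zhang and Carin [1] analyzed such samplers through the sample average $\hat\phi_L=\frac1L\sum_{l=1}^L\phi(\theta_l)$. Their bounds on its bias and mean squared error grow with the staleness. Their bound on its *estimation variance* $\mathrm{Var}(\hat\phi_L)$ does not, and from this they deduce a linear speedup in the number of workers.

Enough staleness makes the recursion diverge, so some restriction is needed, and [1] assumes bounded moments. We ask whether divergence is the only danger: *if the posterior is strongly log-concave and the stale recursion is stable, is the variance still of its usual size?*

The answer is no, and we locate the point where it changes. The upper bound (Theorem 1) combines known tools. The main contribution is the converse (Theorems 2–4), which builds fixed strongly convex potentials on which the sampler's own noise drives it into one of two long-lived phases.

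**Related Work.** For SGLD, Theorem 4 of [1] states $\mathrm{Var}(\hat\phi_L)\le D(1/(Lh)+h^2)$. Its proof treats the centered staleness errors of different iterations as orthogonal, which they need not be, and we do not use it. Since $D$ may depend on the target, our examples do not formally contradict that statement. They show that above the threshold no $O(1/L)$ bound can have a constant polynomial in the dimension and the noise level. Later work on stale samplers concerns convergence in distribution [3], other architectures [4] and optimization [5]. With fresh gradients, dimension-free variance bounds follow from contraction [6, 7].

In optimization, $(\tau+\frac12)hM<1$ is the single-block case of the sufficient condition of ARock [8]. Our upper bound adapts the energy argument of that paper, with weighted sums as in [9]. The condition is not necessary for stability: at constant staleness, quadratic potentials are stable up to the larger value $hM=2\sin\frac{\pi}{4\tau+2}$ [10]. The sensitivity of delayed SGD to its data is bounded in [11, 12], and the gap between stability and sensitivity to inputs is familiar in control theory [13]. We know of no earlier example in which staleness makes a sampler metastable on a strongly log-concave target.

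## 2 Langevin Dynamics with Stale Gradients

The posterior has density proportional to $e^{-U}$ on $\mathbb R^d$. We study

$$\theta_{l+1}=\theta_l-h\nabla\tilde U_l(\theta_{l-\tau_l})+\sqrt{2h}\,\zeta_l,\qquad l\ge0. \tag{1}$$

The $\zeta_l$ are independent standard Gaussian vectors. The start $\theta_0$ and the *schedule* $\tau_l\in\{0,\dots,\tau\}$ are deterministic, and $\theta_l=\theta_0$ for $l<0$.

**Assumption 1.** The minibatch potentials $\tilde U_l$ are i.i.d., twice continuously differentiable and independent of $(\zeta_l)$. For some $0<m\le M$ and every $\theta$,
$$mI\preceq\nabla^2\tilde U_l(\theta)\preceq MI,\qquad \mathbb E\nabla\tilde U_l(\theta)=\nabla U(\theta),\qquad \mathbb E|\nabla\tilde U_l(\theta)-\nabla U(\theta)|^2\le\sigma^2 .$$

Gradients are *exact* if $\tilde U_l=U$. The gradient noise is *additive* if $\tilde U_l(\theta)=U(\theta)-\langle\xi_l,\theta\rangle$. We write
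$$\rho=(\tau+\tfrac12)\,hM .$$

## 3 Variance Analysis

All proofs are in the Supplementary Material.

### 3.1 Below the threshold

**Theorem 1.** *Let $\rho<1$ and $m_*=\min\{m,(1-\rho)M/5\}$. Under Assumption 1, for every dimension, start, schedule and 1-Lipschitz $\phi$,*
$$\mathrm{Var}(\hat\phi_L)\le\frac{2+h\sigma^2}{Lh}\Big(\frac1{m_*}+\frac2M\Big)^2 .$$

When $\rho\le1-5m/M$ we have $m_*=m$, and the staleness does not appear. The bound is then sharp up to the factor $(1+2m/M)^2$. Indeed, take $d=1$, $U=m\theta^2/2$, $\phi(\theta)=\theta$, constant staleness and additive noise. Summing (1) over $l$ gives $Lh\,\mathrm{Var}(\hat\phi_L)\to(2+h\sigma^2)/m^2$.

### 3.2 Above the threshold

In Theorems 2–4, the potential is smooth and minimized at $0$, the chain starts at $\theta_0=0$, and $\phi(\theta)$ is the first coordinate of $\theta$.

**Theorem 2.** *Let $\tau\ge1$ and $\rho>1$. There are $m,c,C>0$ and an integer $P$, depending only on $(h,M,\tau)$, with the following property. Consider either of two settings:*

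- *(a) $\tau_l\equiv\tau$, with a suitable additive gradient noise satisfying $\sigma\le Cd$;*
- *(b) exact gradients, and $\tau_l=\tau$ except that $\tau_l=0$ when $l\equiv-1 \pmod P$.*

*For every $d\ge C$ there is a potential on $\mathbb R^d$ satisfying Assumption 1 such that:*

1. *With probability at least $c$, $\phi(\theta_l)\ge c\sqrt d$ for all $l\in[C\log d,\,e^{cd}]$. The same holds for $-\phi$.*
2. *The estimator $\hat\phi_L$ is exactly unbiased, and*
$$\mathrm{Var}(\hat\phi_L)\ge c\,d\qquad\text{for all }C\log d\le L\le e^{cd}.$$
3. *We have $\sup_l\mathbb E|\theta_l|^2\le C(d+\sigma^2)$, and the noise-free recursion $\theta_{l+1}=\theta_l-h\nabla U(\theta_{l-\tau_l})$ converges geometrically to $0$ from every start.*

The condition number is bounded independently of $d$, and the posterior variance of $\phi$ is at most $1/m$. The two phases are therefore created by the sampler.

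The mechanism is as follows. Let a stiff coordinate $y$ be tied to a moving target $\beta x$, where $x$ is a soft coordinate and $\beta$ varies in time. With fresh gradients, the reaction of $y$ pulls $x$ toward zero. When $\rho>1$, a suitable motion of $\beta$ reverses the sign of this reaction.

A posterior cannot depend on time, so $\beta$ must be read from further coordinates $z$, which act as a clock. Without noise the clock stops, and the optimizer converges. With noise it keeps running. In (a), many small clocks are restarted by rare gradient kicks. In (b), the clock is $|z|^2/d$, which concentrates around a sawtooth.

### 3.3 Extensions

Dimension-free bounds already fail when the gradients are exact and the staleness is constant.

**Theorem 3.** *Let $\tau_l\equiv\tau\ge1$ and $\rho>1$, with exact gradients. There are $m,c>0$, depending only on $(h,M,\tau)$, such that for every $L$ some potential satisfying Assumption 1, in a dimension depending on $L$, has $\mathrm{Var}(\hat\phi_L)\ge c\,e^{cL}$.*

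With minibatches, three dimensions suffice to rule out every $O(1/L)$ bound that is polynomial in $\sigma$.

**Theorem 4.** *Let $\tau_l\equiv\tau\ge1$, $\rho>1$ and $r\ge1$. There are $m,C>0$, depending only on $(h,M,\tau,r)$, such that for every $\sigma\ge C$ some potential on $\mathbb R^3$ with two-valued additive gradient noise satisfies Assumption 1 and*
$$\mathrm{Var}(\hat\phi_L)\ge\sigma\qquad\text{for all }C\log\sigma\le L\le\sigma^r .$$

The noise in Theorem 4 is that of a Gaussian location likelihood with one outlying observation and minibatches of size one.

## 4 Applications to Distributed Systems

**One server.** With $W$ equally fast workers, $\tau_l\equiv W-1$ and $L=W\bar L$, where $\bar L$ is the number of gradients per worker. At a fixed step size, Theorem 1 gives the linear speedup $\mathrm{Var}(\hat\phi_L)=O(1/(W\bar Lh))$ predicted in [1], uniformly while $\rho$ stays bounded away from $1$. The critical number of workers is
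$$W_*=\frac1{hM}+\frac12 .$$
The transition can be abrupt. If $1/(\tau+\frac12)<hM<1/\tau$, then Theorem 1 applies to the target of Theorem 2(a) with $\tau$ workers, and the variance is $O(d^2/L)$. With $\tau+1$ workers it stays above $cd$ for exponentially long.

**Gaussian tests.** In the same window of step sizes, Gaussian and product targets with additive noise show no such effect. For them, Lemma 6 below applies coordinatewise to the difference of two runs, and the proof of Theorem 1 again gives a dimension-free $O(1/L)$ bound.

**Several servers.** Averaging $S$ independent servers divides the variance by $S$. Keeping fewer than $W_*$ workers on each server therefore preserves the guarantee for any total number of workers.

## 5 Conclusion

Over smooth strongly log-concave posteriors, the variance of stale SGLD is guaranteed to have its usual order when $(\tau+\frac12)hM<1$, and is not when $(\tau+\frac12)hM>1$. Stability of the recursion is not sufficient.

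Our examples are worst-case constructions, and we make no claim about typical posteriors. We have not treated $\rho=1$, the threshold at a prescribed condition number, or samplers with momentum. With exact gradients and constant staleness together, Theorem 3 is a finite-horizon statement. Whether exponentially long metastability occurs in that case remains open.

---

# Supplementary Material

We use four standard facts [14].

- *Efron–Stein.* The variance of a function of independent inputs is at most the sum of its expected variances with respect to each input.
- *Gaussian Poincaré inequality.* A 1-Lipschitz function of a standard Gaussian vector has variance at most $1$.
- *McDiarmid.* If changing the $i$th independent input changes $f$ by at most $c_i$, then $\mathbb P(f\le\mathbb Ef-t)\le\exp(-2t^2/\sum c_i^2)$.
- *Concentration of the norm.* For $\zeta\sim N(0,I_n)$, $\mathbb P\big(\big||\zeta|/\sqrt n-1\big|>\epsilon\big)\le2e^{-c(\epsilon)n}$.

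## A Proof of Theorem 1

Notation in this section is local. We first bound the response to a single perturbation.

**Lemma 5.** *Let $0<a\le b$ and $(\tau+\frac12)(b+5a)\le1$. Let $\delta_l=0$ for $l<0$ and $\delta_{l+1}=\delta_l-H_l\delta_{l-\tau_l}$ for $l\ge0$, with $H_l$ symmetric and $aI\preceq H_l\preceq bI$. Then*
$$\sum_{l\ge0}|\delta_l|\le(\tau+1/a+1/b)\,|\delta_0| .$$

*Proof.* At most $\tau$ steps have $l-\tau_l<0$, and they leave $\delta$ unchanged. Deleting them does not increase any staleness. So it suffices to assume $\tau_l\le l$ and prove
$$N_l:=|\delta_l|^2\le(1-\mu)^lN_0,\qquad \mu=\frac{2ab}{a+b}\le2a\le\frac23,$$
because $\sum_l(1-\mu)^{l/2}\le2/\mu=1/a+1/b$.

Put $u_l=H_l\delta_{l-\tau_l}$, with $u_l=0$ for $l<0$, and $S_l=\sum_{j=1}^\tau|u_{l-j}|^2$. Since $\delta_l=\delta_{l-\tau_l}-\sum_{j=1}^{\tau_l}u_{l-j}$,
$$N_{l+1}-N_l\le-2\langle u_l,\delta_{l-\tau_l}\rangle+(\tau+1)|u_l|^2+S_l .$$
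From $(H_l-a)(b-H_l)\succeq0$ we get $(a+b)\langle u_l,\delta_{l-\tau_l}\rangle\ge|u_l|^2+abN_{l-\tau_l}$. Hence, with $\nu=\frac2{a+b}-\tau-1\ge0$,
$$N_{l+1}-N_l\le-\mu N_{l-\tau_l}-\nu|u_l|^2+S_l .$$
In particular $N_{l+1}-N_l\le S_l$, so $N_{l-\tau_l}\ge N_l-\sum_{j=1}^\tau S_{l-j}$. This gives
$$N_{l+1}\le(1-\mu)N_l-\nu|u_l|^2+S_l+\mu\sum_{j=1}^\tau S_{l-j}.$$
Let $\omega=1/(1-\mu)$ and $t=\sum_{j=1}^\tau\omega^j$. Multiplying by $\omega^{l+1}$ and summing over $l<n$,
$$\omega^nN_n-N_0\le-(\nu-t-\mu t^2)\sum_{l<n}\omega^{l+1}|u_l|^2 .$$
Now $1+\mu t=\omega^\tau$, so $t+\mu t^2\le\tau\omega^{2\tau}$. Also $\omega^{-2\tau}\ge1-4\tau a\ge(\tau+\frac12)(a+b)$, so $\nu\ge(2\tau+1)\omega^{2\tau}-\tau-1\ge\tau\omega^{2\tau}$. The right side is therefore nonpositive. ∎

*Proof of Theorem 1.* Take $a=hm_*$ and $b=hM$. Then $(\tau+\frac12)(b+5a)\le\rho(2-\rho)\le1$ and $\tau\le1/b$. Put $G=1/a+2/b$.

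Change one input, $\zeta_j$ or $\tilde U_j$. The two runs agree up to time $j$. From time $j+1$ on, their difference obeys the recursion of Lemma 5, where $H_l$ is $h\nabla^2\tilde U_l$ averaged over a segment. So $\hat\phi_L$ changes by at most $G/L$ times the change in $\theta_{j+1}$.

By the Poincaré inequality, the variance with respect to $\zeta_j$ is at most $2hG^2/L^2$. Comparing with an independent copy of $\tilde U_j$, the variance with respect to $\tilde U_j$ is at most $h^2\sigma^2G^2/L^2$. Efron–Stein gives $\mathrm{Var}(\hat\phi_L)\le(2h+h^2\sigma^2)G^2/L$, which is the claim. ∎

## B The Construction for Theorems 2–4

Let $\tau\ge1$ and $\rho>1$. Replacing $\theta$ by $\theta/\sqrt h$, we may assume $h=1$. Fix $\gamma$ with
$$\frac1{\tau+1/2}<\gamma<\min\Big\{M,\frac1\tau\Big\}.$$
In every recursion, $k=l-\tau_l$ denotes the index read at step $l$.

### B.1 Linear recursions

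The first lemma is a standard argument of Halanay type; compare [9].

**Lemma 6.** *Let $x_{l+1}=x_l-c_lx_k+f_l$ in a normed space, with scalars $0<c_-\le c_l\le c_+<1/\tau$. There are $C$ and $q<1$, depending only on $c_\pm$ and $\tau$, such that*
$$\|x_l\|\le Cq^l\max_{-\tau\le j\le0}\|x_j\|+C\sum_{0\le j<l}q^{l-j}\|f_j\| .$$

*Proof.* By superposition we may take $f=0$. During the first $\tau$ steps the running maximum grows by at most $2^\tau$. Afterwards $x_{l+1}=(1-c_l)x_l-c_l\sum_{j=k}^{l-1}c_jx_{j-\tau_j}$, so
$$\|x_{l+1}\|\le\big(1-c_-(1-\tau c_+)\big)\max_{l-2\tau\le j\le l}\|x_j\| .\qquad∎$$

For $0<\lambda\le1/(4\tau)$, define $g_j=0$ for $j<0$, $g_0=1$ and $g_{j+1}=g_j-\lambda g_{j-\tau}$. By induction $g_{j+1}\ge(1-2\lambda)g_j$, because $g_{j-\tau}\le(1-2\lambda)^{-\tau}g_j\le2g_j$. Together with Lemma 6, this gives
$$1=g_0=\dots=g_\tau>g_{\tau+1}>g_{\tau+2}>\dots>0,\qquad g_j\le Cq^j. \tag{2}$$

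A *signal* is a bounded real sequence $(\beta_l)$ that vanishes for $l\le0$. Its *response* $v^*$, which also vanishes for $l\le0$, and its *gain* $F$ are defined by
$$v^*_{l+1}=v^*_l-\gamma(v^*_k-\beta_k),\qquad F_l=\gamma\beta_k(v^*_k-\beta_k). \tag{3}$$
The next lemma is where $\rho>1$ is used.

**Lemma 7.** *There are an integer $P$, a number $\Gamma>0$ and a sequence $(\beta^\circ_j)_{j\in\mathbb Z}$ supported in $[0,P-1]$, called the burst, with the following properties.*

1. *If $\tau_l\equiv\tau$ and the signal is a translate of the burst, then $F$ is finitely supported and $\sum_lF_l=\Gamma$.*
2. *Take either schedule of Theorem 2. Suppose $|\beta_l|\le B:=\max_j|\beta_j^\circ|$ for all $l$, and $\beta_l=\beta^\circ_{l\bmod P}$ for $l_0\le l\le L$. Then, for some $Q$ independent of $L$,*
$$\sum_{t=j}^{l-1}F_t\ge\frac\Gamma P(l-j)-Q\qquad(1\le j\le l\le L).$$

*Proof.* Let $N\ge\tau$ and $P=2N+\tau+1$. Let $b_j$ equal $1$ on $[0,N)$, $-1$ on $[N,2N)$ and $0$ elsewhere. Put
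$$v^\circ_j=-\sum_{i<j-\tau}b_i,\qquad\beta^\circ_j=v^\circ_j-b_j/\gamma .$$
Both vanish outside $[0,2N+\tau)$. Since $\gamma(v_j^\circ-\beta_j^\circ)=b_j$, the pair solves (3) with $\tau_l\equiv\tau$, and $F_l=\beta^\circ_kb_k$. Using $\sum_j b_j=0$, and $\sum_jb_jb_{j+i}=2N-3i$ for $0\le i\le N$, we find
$$\Gamma:=\sum_j\beta^\circ_jb_j=\frac12\sum_{|i-j|\le\tau}b_ib_j-\frac{2N}\gamma=2N\Big(\tau+\frac12-\frac1\gamma\Big)-\frac32\tau(\tau+1).$$
This is positive for large $N$, which proves part 1.

The $P$-periodic extensions also solve the recursion in (3), with gain $\Gamma$ per period. The exceptional step of schedule (b) reads the index $P-1$ instead of $2N$, modulo $P$. As $b$ vanishes at both, it changes nothing. By Lemma 6 the true response is bounded and approaches the periodic one geometrically after time $l_0$. This proves part 2. ∎

### B.2 The potential

Each application will supply:

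- numbers $\eta\in(0,1]$, $\lambda\in(0,\frac1{4\tau}]$ and $A>0$, and integers $J,n\ge1$;
- a smooth function $\beta:\mathbb R^n\to[-B,B]$ that vanishes on a ball around $0$ and has bounded first and second derivatives, with radius and bounds independent of $n$.

Put $\kappa=\eta/4$. We choose three large constants $K,R,D$, in this order. The lower bounds required of $K$ and $R$ depend only on $(\gamma,M,\tau,B,\eta)$. The constant $D$ may also depend on $\lambda$ and $\beta$. None of them depends on $A$, $J$ or $n$.

Fix a smooth odd $\chi$ with $0\le\chi'\le1$, $\chi(t)=t$ on $[-1,1]$ and $\chi'=0$ outside $[-2,2]$. The function $\chi_K(v)=K\chi(v/K)$ satisfies
$$|\chi_K'(v)-1|\le|v|/K,\qquad|\chi_K(v)-v|\le v^2/K. \tag{4}$$
Choose a smooth even $\Psi$, equal to $\kappa s^2/2$ on $[-\frac34,\frac34]$, such that $\Psi''$ is bounded and $\Psi''\ge\kappa+2\gamma B(B+K)|\chi''|$. Define
$$V(s,v,\beta)=\frac\gamma2v^2-\gamma\beta\chi(s)\chi_K(v)+\frac\gamma2\beta^2\chi(s)^2+\Psi(s).$$
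Near $s=v=0$ this equals $\frac\gamma2(v-\beta s)^2+\frac\kappa2s^2$. For $x,y,y_i\in\mathbb R$ and $z,z_i\in\mathbb R^n$, put
$$U_1(x,y,z)=A^2\,V\Big(\frac x{AR},\frac yA,\beta\Big(\frac z{AD}\Big)\Big)+\frac\lambda2|z|^2,\qquad U=\sum_{i=1}^JU_1\Big(\frac x{\sqrt J},y_i,z_i\Big).$$
The dimension is $1+J(n+1)$, the test function is $\phi=x$, and $\nabla U(0)=0$.

The gradient noise is additive, with independent coordinates. It is $N(0,2(J-1))$ on $x$, which is zero when $J=1$, and it is zero on the $y_i$. On the $z_i$ it is specified later.

Use the variables $s=x/(AR\sqrt J)$, $v_i=y_i/A$ and $w_i=z_i/(AD)$, and write $\tilde\beta_{i,l}=\beta(w_{i,l})$. Then (1) reads
$$s_{l+1}=s_l+\frac1{R^2}\Big[\frac\gamma J\sum_i\tilde\beta_{i,k}\,\chi'(s_k)\big(\chi_K(v_{i,k})-\tilde\beta_{i,k}\chi(s_k)\big)-\Psi'(s_k)\Big]+\frac{\sqrt2\,\zeta^x_l}{AR}, \tag{5}$$
$$v_{i,l+1}=v_{i,l}-\gamma v_{i,k}+\gamma\tilde\beta_{i,k}\,\chi(s_k)\chi_K'(v_{i,k})+\frac{\sqrt2\,\zeta^y_{i,l}}A, \tag{6}$$
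$$w_{i,l+1}=w_{i,l}-\lambda w_{i,k}+\frac{\xi^z_{i,l}+\sqrt2\,\zeta^z_{i,l}}{AD}+O(D^{-2}). \tag{7}$$
Here $\zeta_l^x$ is a standard Gaussian that combines the two noises on $x$. The last term of (7) is $-D^{-2}V_\beta\nabla\beta$, and its bound is uniform in the state.

**Lemma 8.** *For $K,R,D$ large, $mI\preceq\nabla^2U\preceq MI$, where $m>0$ does not depend on $\beta,D,A,J,n$. For every schedule, $\sup_l\mathbb E|\theta_l|^2\le C(JA^2+d+\sigma^2)$, and the noise-free recursion converges geometrically to $0$ from every start.*

*Proof.* Since $\sum_i|(x/\sqrt J,y_i,z_i)|^2=|\theta|^2$, it suffices to bound $\nabla^2U_1$. By the choice of $\Psi$, the Hessian of $V$ in $(s,v)$, evaluated on a vector $(a,b)$, is at least
$$\gamma\big(|b|-|\beta|\chi'(s)|a|\big)^2+\kappa a^2-O(1/K)\,b^2 .$$
For large $K$ this is at least $c_0(a^2+b^2)$, where $c_0=c_0(\gamma,\kappa,B)>0$, and also $V_{vv}\le(\gamma+M)/2$. So for large $R$ the $(x,y)$ block of $\nabla^2U_1$ has its spectrum between $c_0/R^2$ and $(\gamma+M)/2+O(1/R)<M$.

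The functions $V_\beta,V_{\beta\beta},V_{s\beta},V_{v\beta}$ are bounded. Hence the mixed blocks are $O(1/D)$ and the $z$ block is $\lambda I+O(D^{-2})$. For large $D$ we may take $m=\frac12\min\{c_0/R^2,\lambda\}$.

Each of (5)–(7) has the form of Lemma 6, with forcing equal to the noise plus a bounded term. In (5) the coefficient is $\Psi'(s_k)/(R^2s_k)\in[\kappa/R^2,\ \sup\Psi''/R^2]$. This gives the moment bound.

Without noise, Lemma 6 shows that each $w_i$ eventually stays within $O(D^{-2})$ of $0$, where $\beta$ vanishes identically. From then on all forcing terms are zero, and Lemma 6 gives convergence. ∎

The map $(x,y)\mapsto(-x,-y)$ preserves both $U$ and the law of the chain. Therefore the posterior mean of $\phi$ is zero, and
$$\mathbb E\hat\phi_L=0,\qquad\mathrm{Var}(\hat\phi_L)=\mathbb E\hat\phi_L^2. \tag{8}$$

### B.3 Growth of the first coordinate

A *free clock* $w^0_i$ is the solution of (7), started at $0$, after terms of size $O(D^{-2})$ have been deleted. Put $\beta_{i,l}=\beta(w^0_{i,l})$. Lemma 6 gives $|w_{i,l}-w^0_{i,l}|=O(D^{-2})$, so for large $D$,
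$$|\tilde\beta_{i,l}-\beta_{i,l}|\le1/R\qquad(i\le J,\ l\le L). \tag{9}$$
Let $v_i^*$ be the response to the signal $\beta_i$, and let $\bar F_l$ be the average of the $J$ gains. Write $\|v\|^2=\frac1J\sum_iv_i^2$ and $Z_l=\max\{|\zeta_l^x|,\|\zeta_l^y\|\}$.

**Lemma 9.** *For $K$ and then $R$ large, the following holds. Let $1\le l\le L$. Suppose that (9) holds, $s_1>0$, $\|\zeta_0^y\|\le As_1/R^2$, and $Z_j\le As_j/R^2$ for $1\le j\le l$. Then $s_{l+1}\ge s_l/2>0$. If also $s_l\le\frac12$, then*
$$\log(s_{l+1}/s_l)\ge(\bar F_l-2\kappa)/R^2 .$$

*Proof.* We first show by induction that $|\log(s_{l+1}/s_l)|\le C_0/R^2$, with $C_0$ independent of $R$. If this holds for the earlier steps, then for $R$ large in terms of $C_0$ and $q$,
$$\sum_{t=1}^jq^{j-t}|s_t-s_j|\le s_j\sum_{t\ge0}q^t\big(e^{C_0t/R^2}-1\big)\le\frac{s_j}R\qquad(1\le j\le l). \tag{10}$$
Apply Lemma 6 to (6). Using (10), we get $\|v_j\|\le C_1s_j$ for $j\le l$, where $C_1$ depends only on $(\gamma,\tau,B)$.

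The bracket in (5) is thus at most $(\gamma B(C_1+B)+\sup\Psi'')\,s_k$ in absolute value, and $0\le s_k\le2s_l$. The noise in (5) is at most $\sqrt2s_l/R^3$. These bounds do not involve $C_0$, so a large $C_0$ closes the induction. In particular $s_{l+1}\ge s_l/2$ for large $R$.

Now let $s_l\le\frac12$. For the rest of the proof, implied constants depend only on $(\gamma,\tau,B)$. With $l$ fixed, the sequence $j\mapsto v_j-s_lv_j^*$ obeys the recursion of Lemma 6 with coefficient $\gamma$. Consider a step that reads the index $t$. If $t\le0$, the forcing is just the noise. If $t\ge1$, it is the noise plus $\gamma$ times the vector with entries
$$\tilde\beta_{i,t}\chi_K'(v_{i,t})\big(\chi(s_t)-\chi(s_l)\big)+s_l\tilde\beta_{i,t}\big(\chi_K'(v_{i,t})-1\big)+s_l\big(\tilde\beta_{i,t}-\beta_{i,t}\big).$$
By (4) and (9), this vector has norm at most $B|s_t-s_l|+BC_1s_ls_t/K+s_l/R$. Lemma 6 and (10) then give
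$$\|v_k-s_lv_k^*\|=O(1/R+1/K)\,s_l .$$

If $k\ge1$, then $s_k=s_l(1+O(1/R))\le\frac34$. Using (4) and (9) again, the bracket in (5) equals
$$s_l\big(\bar F_l-\kappa+O(1/R+1/K)\big).$$
If $k\le0$, both the bracket and $\bar F_l$ vanish. In either case, take $K$ and then $R$ large, and use $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$. ∎

**Lemma 10.** *Suppose there is an event of probability at least $\frac12$, determined by the noise on the $z_i$, on which (9) holds and*
$$\sum_{t=1}^{l-1}\bar F_t\ge\eta(l-1)-Q,\qquad\sum_{t=j}^{l-1}\bar F_t\ge\eta(l-j)-Q'\qquad(1\le j\le l\le L). \tag{11}$$
*Put $A'=Ae^{-Q'/R^2}$. There are $c,C>0$, depending only on $(R,\eta,Q)$, such that if $A'\ge C$ and $L\le e^{cA'^2}$, then*
$$\mathbb P\big(x_l\ge c\min\{e^{cl},A'\}\text{ for all }1\le l\le L\big)\ge c .$$

*Proof.* For a large constant $a$, put $a_l=\min\{ae^{\eta(l-1)/(2R^2)},A'/4\}$ and
$$E_0=\{As_1\ge ae^{Q/R^2},\ \|\zeta_0^y\|\le a/R^2\},\qquad E_1=\{Z_l\le a_l/R^2\text{ for }1\le l\le L\}.$$
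Jensen's inequality gives $\mathbb Ee^{\|\zeta_l^y\|^2/4}\le\sqrt2$, so $\mathbb P(Z_l>t)\le3e^{-t^2/4}$ for every $J$. Hence, for suitable $a,c,C$,
$$\mathbb P(E_1^c)\le3\sum_{l\ge1}\exp\Big(-\frac{a^2e^{\eta(l-1)/R^2}}{4R^4}\Big)+3L\exp\Big(-\frac{A'^2}{64R^4}\Big)\le\frac12 .$$
Since $As_1=\sqrt2\zeta_0^x/R$, the probability of $E_0$ is bounded below by a positive constant. The events $E_0$, $E_1$ and the event in the hypothesis are independent.

On their intersection we claim that $As_l\ge a_l$ for $1\le l\le L$. If this holds before time $l$, then Lemma 9 applies to the steps $1,\dots,l-1$. Recall that $2\kappa=\eta/2$.

- If $s_t\le\frac12$ for all $t<l$, the first inequality in (11) gives $As_l\ge ae^{\eta(l-1)/(2R^2)}$.
- Otherwise, let $j-1$ be the last time before $l$ at which $s>\frac12$. Then $s_j\ge\frac14$, and the second inequality in (11) gives $As_l\ge A'/4$.

This proves the claim, and $x_l=AR\sqrt J\,s_l\ge a_l$. ∎

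## C Proof of Theorem 2

### Setting (a)

Take $n=1$ and $\lambda=1/(4\tau)$. By (2), there are $\epsilon>0$ and a smooth compactly supported $\beta$ such that $\beta=0$ on $[-\epsilon,\epsilon]$ and $\beta=\beta^\circ_{j-\tau-1}$ within distance $\epsilon$ of $g_j$, for every $j\ge0$.

Let $\xi^z_{i,l}=AD(\varepsilon_{i,l}-p)$, where the *kicks* $\varepsilon_{i,l}$ are independent Bernoulli$(p)$ variables. Outside an event of probability at most
$$2JL\,e^{-A^2/(2D^2)}, \tag{12}$$
we have $|\zeta^z_{i,l}|\le A/D$ for all $i$ and all $l<L$. The Gaussian term in (7) is then $O(D^{-2})$. So (9) holds for the free clocks
$$w^0_{i,l}=\sum_{0\le j<l}g_{l-1-j}(\varepsilon_{i,j}-p).$$

*Mean gain.* Fix one clock. Its gain $F_l$ is bounded. By (2) and Lemma 6, changing the kick at time $j$ changes $F_l$ by at most $Cq_1^{l-j}$, where $C$ and $q_1<1$ do not depend on $p$.

Suppose $p\sum_jg_j<\epsilon$. Then the signal is zero if there is no kick, and it is a translate of the burst if there is exactly one. Let $T=\lceil p^{-1/4}\rceil$ and $l\ge T$, and delete all kicks before time $l-T$. Splitting according to whether zero, one or more kicks remain, Lemma 7(1) gives, for small $p$,
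$$\mathbb EF_l=p(1-p)^{T-1}\Gamma+O(p^2T^2+q_1^T)=p\Gamma+o(p).$$
Fix a small $p$, the reciprocal of an integer, and $\eta\in(0,1]$ such that $\mathbb EF_l\ge2\eta$ for all $l\ge T$.

*Concentration.* A sum of $\bar F_t$ over an interval of length $\ell$ has mean at least $2\eta\ell-C$. The squares of its bounded differences with respect to all kicks add up to at most $C\ell/J$. By McDiarmid's inequality, for $u\ge0$ the sum falls below $\eta\ell-C-u$ with probability at most $e^{-cJ(\ell+u)}$. A union bound over intervals gives (11), with probability at least $\frac34$, for
$$Q=C,\qquad Q'=C\big(1+J^{-1}\log L\big). \tag{13}$$
These constants do not depend on $K,R,D,A,J$.

*Conclusion.* Let $J=\lfloor(d-1)/2\rfloor$ and $A=\sqrt d$. If $d$ is even, add one decoupled coordinate with potential $\lambda t^2/2$. Then
$$\sigma^2=2(J-1)+JA^2D^2p(1-p)\le Cd^2,\qquad JA^2\le C\sigma^2 .$$
For $L=\lfloor e^{cd}\rfloor$ with $c$ small and $d$ large, (12) is at most $\frac14$ and $Q'$ is bounded, so $A'$ is of order $\sqrt d$.

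Lemma 10 and symmetry give claim 1. On the event of Lemma 10 all of $x_1,\dots,x_L$ are positive, so (8) gives claim 2 after adjusting $c$ and $C$. Lemma 8 gives Assumption 1 and claim 3. ∎

### Setting (b)

Take $J=1$, $n=d-2$, $\xi^z=0$ and $A=\sqrt n/D$. The gradients are exact. The coordinates of $\sqrt n\,w^0$ are independent solutions of
$$z_{l+1}=z_l-\lambda z_k+\sqrt2\,\zeta_l .$$
By Lemma 6, their variance approaches the variance $\varrho_l$ of the solution started in the infinite past. The sequence $\varrho_l$ is $P$-periodic. We claim that for small $\lambda$,
$$0<\varrho_0<\varrho_1<\dots<\varrho_{P-1}. \tag{14}$$

Let $\varrho=\max_l\varrho_l$. Implied constants below depend only on $P$ and $\tau$. The recursion gives
$$\varrho_{l+1}-\varrho_l=2-2\lambda\,\mathbb Ez_lz_k+\lambda^2\varrho_k,\qquad \mathbb Ez_lz_j=\varrho_j-\lambda\sum_{t=j}^{l-1}\mathbb Ez_jz_{t-\tau_t}\quad(j\le l). \tag{15}$$
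The first identity shows $\varrho_l=\varrho+O(1+\lambda\varrho)$. The second then shows that all covariances at lags up to $\tau$ equal $\varrho+O(1+\lambda\varrho)$. Hence
$$\varrho_{l+1}-\varrho_l=2-2\lambda\varrho+O(\lambda+\lambda^2\varrho).$$
These increments sum to zero over a period, so $\lambda\varrho=1+O(\lambda)$. It follows that $\varrho_l=\varrho+O(\lambda)$, and that covariances at lags up to $\tau$ equal $1/\lambda+O(1)$.

Substituting into (15) once more, $\mathbb Ez_lz_k=\varrho-\tau_l+O(\lambda)$, and so
$$\varrho_{l+1}-\varrho_l=(2-2\lambda\varrho+\lambda^2\varrho)+2\lambda\tau_l+O(\lambda^2).$$
The first term does not depend on $l$, and $\tau_l$ has mean $\tau-\tau/P$ over a period. Subtracting the mean gives $\varrho_{l+1}-\varrho_l=2\lambda\tau/P+O(\lambda^2)$ for $0\le l<P-1$. This proves (14).

Fix such a $\lambda$. Choose $\beta(w)=\beta_0(|w|)$, where $\beta_0$ is smooth, compactly supported in $(0,\infty)$, and equal to $\beta_j^\circ$ near $\sqrt{\varrho_j}$ for $0\le j<P$. The first and second derivatives of $\beta$ are bounded independently of $n$.

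By concentration of the norm, there is a constant $l_0$ such that, with probability at least $1-2Le^{-cn}$, we have $\beta(w^0_l)=\beta^\circ_{l\bmod P}$ for all $l_0\le l\le L$. Lemma 7(2) then gives (11), with $\eta=\min\{1,\Gamma/P\}$ and a constant $Q=Q'$. Since $A'$ is of order $\sqrt d$ and $JA^2\le d$, we conclude as in setting (a). ∎

## D Proof of Theorem 3

Take $J=1$, $\xi^z=0$, $\lambda=1/(4\tau)$, $\eta=\min\{1,\Gamma/P\}$ and $A=\sqrt n/D$. The coordinates of $\sqrt n\,w_l^0$ have variance $\varrho_l=2\sum_{0\le j<l}g_j^2$, which is strictly increasing by (2).

Given $L$, choose a radial $\beta$ as in setting (b), equal to $\beta^\circ_{l\bmod P}$ near the sphere of radius $\sqrt{\varrho_l}$ for each $1\le l\le L$. Now $D$ depends on $L$, but $K$, $R$ and $m$ do not.

As $n\to\infty$, the signal equals $\beta^\circ_{l\bmod P}$ on $[1,L]$ with probability tending to $1$. By Lemma 7(2) with $l_0=1$, condition (11) then holds with $Q=Q'$ independent of $L$. Also $A'\to\infty$.

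For $n$ large, Lemma 10 therefore gives $x_l\ge ce^{cl}$ for all $1\le l\le L$ with probability at least $c$, where $c$ does not depend on $L$. By (8), $\mathrm{Var}(\hat\phi_L)\ge c^3e^{2cL}/L^2$. The claim follows after decreasing $c$. ∎

## E Proof of Theorem 4

Use the construction of setting (a) with $J=1$. Then $d=3$, the gradient noise takes two values, and $\sigma^2=A^2D^2p(1-p)$.

For $L\le\sigma^r$, (13) gives $Q'\le C(1+r\log\sigma)$, with $C$ independent of $R$. Choose $R^2\ge4Cr$, then $D$, and finally let $\sigma$ determine $A$. Then $A'\ge c\sigma^{3/4}$.

For large $\sigma$, (12) is at most $\frac14$ and Lemma 10 applies. Together with (8), it gives $\mathrm{Var}(\hat\phi_L)\ge c\sigma^{3/2}$ whenever $C\log\sigma\le L\le\sigma^r$. This exceeds any fixed multiple of $\sigma$ once $\sigma$ is large. Since $r$ is arbitrary, the claim survives undoing the rescaling to $h=1$. ∎
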